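# How Many Sensors Does a Kalman Filter Need? Tight Worst-Case Bounds in Terms of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the sample complexity of concentration-based sensor selection can be reduced. The setting is a linear time-invariant system with positive definite process noise covariance, observed by scalar sensors that have independent noises and may be selected repeatedly. The goal is to keep the steady-state error covariance of the Kalman filter below a fixed multiple of the covariance produced by the mean information matrix of a reference distribution. The guarantees of Calle and Bopardikar need order $d\log(d/\delta)$ sensors when that matrix has full rank, where $d$ is the state dimension and $\delta$ is the failure probability. In static estimation, $d$ can be replaced by an effective dimension $D$. We prove that this replacement fails for the Kalman filter: there are stable systems whose sensors carry a bounded amount of information about the state, and for which order $\sqrt d$ sensors are necessary. We also determine what replaces $D$. Let $\tau$ be the memory of the reference filter, and let $n=\min\{\sqrt{dD},\,D(1+\log\tau)\}$. For $D\ge2$ and $\delta\le1/4$, the worst-case number of sensors is of order $n$ for the best deterministic selection, and of order $n\log(n/\delta)$ for the best sampling with replacement policy.

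**Index Terms.** Concentration inequalities, effective dimension, Kalman filtering, lower bounds, sensor selection.

## I. Introduction

A convenient way to choose sensors for a Kalman filter is to draw them independently, with replacement, from a pool of candidates. The error covariance of the filter is then random. One would like it to be nearly as small as the covariance obtained from the mean information matrix, and the number of draws needed for this is the sample complexity of the method.

Calle and Bopardikar [2], [3] obtained semi-definite guarantees of this kind from the Ahlswede–Winter inequality [4]. In [1], they refined that inequality, lowered the required number of sensors, and conjectured that significantly smaller selections are within reach. Their requirement is still at least proportional to the rank of the mean information matrix, which can equal the state dimension $d$.

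Static estimation suggests how much more might be possible. There, a fractional design can be rounded to order $d$ measurements [5], [6]. In the presence of a prior, ridge leverage sampling [7] and its deterministic counterparts [8], [9] replace $d$ by an effective dimension $D$, which counts the directions in which the data outweigh the prior. The steady-state Kalman filter also has an effective dimension, given by the same derivative of a log-determinant. It is natural to expect that about $D$ sensors suffice for it too.

To our knowledge, the literature on dynamical systems does not decide this question. The schedules of [10] vary in time and approximate a Gramian. The lower bounds of [11] concern an absolute level of mean square error, and those of [12] concern computational hardness. We show that the expectation is false, and we find the order by which it fails.

*Contributions:* First, we construct stable systems with $D\le36$ in which each of $\sqrt d$ candidate sensors is indispensable. Omitting any one of them inflates the error by an arbitrarily large prescribed factor. Second, we show that for a fixed factor, order $\sqrt d$ sensors can be necessary even when the mutual information between the state and the entire measurement history is bounded. Third, we prove matching upper bounds. They rest on a reduction of the filtering problem to a static one whose effective dimension is at most $\min\{4\sqrt{dD},\,3D(2+\log\tau)\}$, where $\tau$ is the memory of the filter. The constructions and the reduction are the new ingredients. The static rounding arguments that follow the reduction are adaptations of [5] and [16].

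## II. Preliminaries

### A. Notation

We write $\preceq$ for the semi-definite order, $\bar\lambda(\cdot)$ for the largest eigenvalue, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\rm HS}$ for the Frobenius norm. The Euclidean norm is $|x|$, and $|x|_M^2:=x^*Mx$. We abbreviate $(F^t)^\top$ as $F^{t\top}$ and $\{1,\dots,n\}$ as $[n]$. Logarithms are natural. A matrix is *stable* if its spectral radius is less than one.

### B. System Model and Sampling Policy

We use the model of [1]. The state obeys $x_{(t+1)}=Ax_{(t)}+w_{(t)}$ in $\mathbb R^d$, where $w_{(t)}$ is white Gaussian noise with covariance $Q\succ0$. Candidate $i\in[\eta]$ measures $c_i^\top x_{(t)}$ in white Gaussian noise of variance $\sigma_i^2>0$. Its information matrix is $\mathcal Z_i:=\sigma_i^{-2}c_ic_i^\top$.

A *selection* with budget $\gamma$ is a sequence $\mathcal S\in[\eta]^\gamma$, held fixed over time. The selected sensors, including repeated ones, have noises that are independent of each other and of the state. The information matrix of the selection is therefore $\Xi_{\mathcal S}:=\sum_{j\in[\gamma]}\mathcal Z_{\mathcal S_j}$. A *sampling policy* is a distribution $q$ on $[\eta]$ from which the entries of $\mathcal S$ are drawn independently.

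### C. Kalman Filtering

Call $\Xi\succeq0$ *admissible* if $(A,\Xi^{1/2})$ is detectable. In that case the steady-state filtered error covariance $P(\Xi)$ is the unique positive definite solution of

$$P^{-1}=(APA^\top+Q)^{-1}+\Xi. \tag{1}$$

We set $P_{\mathcal S}:=P(\Xi_{\mathcal S})$. An upper bound on $P_{\mathcal S}$ is understood to include the claim that $\Xi_{\mathcal S}$ is admissible.

An *instance* consists of a system, a pool, a budget $\gamma$, and a *reference distribution* $p$ on $[\eta]$ for which $\bar\Xi:=\gamma\sum_ip_i\mathcal Z_i$ is non-zero and admissible. For example, $p$ may be an optimal fractional design. We define

$$\bar P:=P(\bar\Xi),\qquad \Sigma:=A\bar PA^\top+Q,\qquad F:=\bar PA^\top\Sigma^{-1}. \tag{2}$$

The matrix $F$ is the smoother gain of the reference filter.

### D. Effective Dimension and Memory

**Definition 1.** The *effective dimension* and the *memory* of an instance are

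$$D:=-\frac{\mathrm d}{\mathrm ds}\log\det P(s\bar\Xi)\Big|_{s=1}=\sum_{t\ge0}\operatorname{tr}\big(\bar\Xi F^t\bar PF^{t\top}\big), \tag{3}$$

$$\tau:=\min\{t\ge1:\ F^t\bar PF^{t\top}\preceq\bar P/4\}. \tag{4}$$

If $A$ is stable, the *information* of the instance is $\mathcal I:=\frac12\log\det\big(P(0)\bar P^{-1}\big)$.

Lemma 2 in the Appendix proves the equality in (3), together with $0<D\le d$ and $D\le2\mathcal I$. When $A=0$, we have $D=\operatorname{tr}\big(\bar\Xi(\bar\Xi+Q^{-1})^{-1}\big)$, which is the effective dimension of ridge regression.

None of these quantities depends on the state coordinates. In coordinates where $\bar P=I$, the error of the filter propagates through $F^\top$, so $\tau$ is the time needed to halve every initial error. The quantity $\mathcal I$ is the steady-state mutual information between the current state and all measurements made so far.

### E. Problem Statement

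Fix a factor $K>1$ and a failure probability $\delta$. We seek the budget above which

$$P_{\mathcal S}\preceq K\bar P$$

can always be achieved, either by some selection or, with probability at least $1-\delta$, by some sampling policy.

## III. Main Results

### A. Lower Bounds

We first recall the guarantee whose limits we study. It is used only for comparison.

**Lemma 1** ([1, Corollary 2]). *Suppose that every selection is admissible, and that $\mathcal Z_i\preceq\rho\,\bar\Xi/\gamma$ whenever $p_i>0$, where $\rho\ge2$. Let $\zeta\in[0,1]$, $\delta\in(0,1)$, and*

$$\gamma>\gamma_0:=4(\rho-\zeta^2)\log(d/\delta). \tag{5}$$

*If $\mathcal S$ is drawn from $p$, then $P_{\mathcal S}\preceq P(\mu\bar\Xi)$ with probability at least $1-\delta$, where $\mu:=1-\sqrt{\gamma_0/\gamma}$.*

Since $P(\mu\bar\Xi)\preceq\bar P/\mu$ by Lemma 2, this solves our problem with $K=1/\mu$. Our first theorem shows that a small effective dimension does not remove the need for a threshold like (5), whichever policy is used.

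**Theorem 1.** *Let $m\ge2$ and $k\ge40$ be integers, and let $K\ge1$. There are a stable system of dimension $d=mk$ and vectors $c_1,\dots,c_m$ with the following properties. For every budget $\gamma$, the instance with $\sigma_i^2=\gamma/m$ and uniform $p$ satisfies*

$$\bar P=I,\qquad D\le36m/k,\qquad \tau\le e^{3k}.$$

*Moreover:*

*(a) Every selection that omits a candidate has $\bar\lambda(P_{\mathcal S})>K$.*

*(b) If $0<\delta<1/2$ and $\gamma\le(m-1)\log\frac{m}{2\delta}$, then every sampling policy has $\mathbb P[\bar\lambda(P_{\mathcal S})>K]>\delta$.*

Taking $m=k$ gives $D\le36$. Yet a deterministic selection needs $\sqrt d$ sensors, and a random one needs order $\sqrt d\log(d/\delta)$.

One could object that $D$ is only a derivative, and so cannot detect the effect of removing a sensor altogether. The information $\mathcal I$ does detect it, since it compares $\bar P$ with the covariance in the absence of all sensors. The next theorem shows that the square root persists.

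**Theorem 2.** *Let $m,k\ge1$ be integers, and let $K\ge1$. There are a stable system of dimension $d=mk+1$ and vectors $c_1,\dots,c_m$ such that the following hold for every budget $\gamma$, with $\sigma_i^2=\gamma/m$.*

*(a) Every reference distribution has $\mathcal I\le4K^2+2m/k$.*

*(b) For uniform $p$, every selection containing at most $m/(16K^2)$ distinct candidates has $[P_{\mathcal S}]_{11}>K[\bar P]_{11}$.*

For example, let $K=2$ and $m=k$. No allocation of the budget reveals more than 18 nats about the state. Nevertheless, coming within a factor of two of $\bar P$ requires more than $\sqrt{d-1}/64$ distinct sensors.

Both constructions use a scalar process that is spread evenly over the time scales $2,4,\dots,2^k$. Each scale has amplitude about $1/k$. At zero frequency the amplitudes add, and the spectral density equals one. The information that measurements reveal about the state of the process is governed by the squared amplitudes, whose sum is about $1/k$. This is a finite-dimensional form of the classical fact that the Dirichlet norm of an analytic function does not control its supremum.

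### B. Matching Upper Bounds

Next, we show that the loss in these examples is the largest possible, up to constants. For any instance, define

$$\nu:=\min\big\{4\sqrt{dD},\ 3D(2+\log\tau)\big\}. \tag{6}$$

**Theorem 3.** *The following hold for every instance. The matrix $A$ need not be stable.*

*(a) If $\epsilon:=\sqrt{\nu/\gamma}<1$, then some selection with budget $\gamma$ satisfies*

$$P_{\mathcal S}\preceq(1-\epsilon)^{-2}\bar P. \tag{7}$$

*(b) Let $\delta\in(0,1)$, and suppose that $\epsilon:=\sqrt{\nu\log(1+\gamma/\delta)/\gamma}<1$. Let $N$ be the matrix of Lemma 5. Then the sampling policy*

$$q_i:=(1-\epsilon)\,p_i+\epsilon\,\frac{\gamma\,p_i\operatorname{tr}(N\mathcal Z_i)}{\nu} \tag{8}$$

*achieves (7), with this value of $\epsilon$, with probability at least $1-\delta$.*

The selected sensors keep their original noise variances, so no reweighting is involved. When the first term in (6) is the smaller one, $N$ is obtained from two Lyapunov equations.

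### C. Sample Complexity

Consider all instances with $d\le d_0$, $D\le D_0$, and $\tau\le\tau_0$. Let $\gamma_{\rm det}$ be the least positive integer such that each of these instances with $\gamma\ge\gamma_{\rm det}$ has a selection satisfying $P_{\mathcal S}\preceq K\bar P$. Define $\gamma_{\rm rand}$ in the same way, but require a sampling policy that succeeds with probability at least $1-\delta$.

**Corollary 1.** *Let $2\le D_0\le d_0$, $\tau_0\ge1$, $K>1$, and $0<\delta\le1/4$. Put*

$$n:=\min\big\{\sqrt{d_0D_0},\ D_0(1+\log\tau_0)\big\}.$$

*There are an absolute constant $C_1>0$ and a constant $C_2$ depending only on $K$ such that*

$$C_1n\le\gamma_{\rm det}\le C_2n,\qquad C_1n\log\frac n\delta\le\gamma_{\rm rand}\le C_2n\log\frac n\delta .$$

*Proof.* Every instance under consideration has $\nu\le6n$. By Theorem 3, it suffices for the upper bounds to make $\epsilon\le1-K^{-1/2}$. In part (a) this gives the claim directly. In part (b), $\epsilon$ decreases with $\gamma$. At $\gamma=Cn\log(n/\delta)$ with $C\ge1$, we have $1+\gamma/\delta\le2C(n/\delta)^2$, and hence $\epsilon^2\le6(2+\log2C)/C$. This is small enough for large $C$.

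For the lower bounds, we find instances with $\bar P=I$ and $m\ge\max\{2,n/360\}$ candidates that have property (a) of Theorem 1. Put $s:=n/D_0$.

If $s\ge160$, apply Theorem 1 with $k=\lfloor s/4\rfloor$ and $m=\lfloor D_0k/36\rfloor\ge2$. Then $36m/k\le D_0$, $mk\le D_0s^2\le d_0$, and $3k\le s-1\le\log\tau_0$. Also, $m\ge D_0k/72\ge n/360$.

If $s<160$, take $m=\lfloor D_0\rfloor>n/320$, $A=0$, and $Q=(K+1)I_m$. Let $c_i$ be $\sqrt{K/(K+1)}$ times the $i$-th coordinate vector, with $\sigma_i^2=\gamma/m$ and uniform $p$. Then $\bar P=I$, $D\le d=m$, and $\tau=1$. An unobserved coordinate has variance $K+1$.

In both cases, $\gamma_{\rm det}\ge m$, and Lemma 7 gives $\gamma_{\rm rand}>(m-1)\log\frac m{2\delta}$. Finally, $m-1\ge n/720$ and $\log\frac n\delta\le\log720+\log\frac m{2\delta}\le6\log\frac m{2\delta}$. ∎

For stable systems and fixed $K>1$, the geometric mean also gives the deterministic complexity in terms of information. Suppose that $d\le d_0$ and $\mathcal I\le\mathcal I_0$, where $8K^2\le\mathcal I_0\le d_0$. Then Theorem 3(a) applies with $\nu\le4\sqrt{2d_0\mathcal I_0}$. Conversely, Theorem 2 applies with $k=\lceil2\sqrt{d_0/\mathcal I_0}\rceil$ and $m=\lfloor(d_0-1)/k\rfloor\ge\sqrt{d_0\mathcal I_0}/7$. The worst-case budget is thus of order $\sqrt{d_0\mathcal I_0}$, with constants depending on $K$.

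## IV. Comparison with Existing Guarantees

We now describe when the threshold (5) can be improved. Multiply the hypothesis $\mathcal Z_i\preceq\rho\,\bar\Xi/\gamma$ on both sides by the square root of the pseudo-inverse $\bar\Xi^+$. Since $\mathcal Z_i$ has rank at most one, this gives $\gamma\operatorname{tr}(\bar\Xi^+\mathcal Z_i)\le\rho$. Averaging over $p$ gives $\rho\ge\operatorname{rank}\bar\Xi$.

Hence, when $\bar\Xi$ has full rank, Lemma 1 needs more than $4(d-1)\log(d/\delta)$ sensors for every choice of $\zeta$. If $D$ is bounded, Theorem 3(b) needs only $O(\sqrt d\log(d/\delta))$ sensors for a fixed factor. If $\tau$ is also bounded, its requirement does not depend on $d$.

On the other hand, the instances of Theorem 1 with $m=k$ have $\rho=m$. For $\zeta=1$ and $\delta\le1/4$, the threshold (5) satisfies

$$\gamma_0=4(m-1)\log\frac{m^2}{\delta}\le8(m-1)\log\frac m{2\delta}.$$

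On this family, no policy can lower the threshold of Lemma 1 by more than a factor of eight, however large the prescribed factor $K$ is. This holds even though $D\le36$.

Two qualifications are in order. First, Theorem 3(b) samples from $q$ rather than $p$, and its bound is a multiple of $\bar P$ rather than $P(\mu\bar\Xi)$. A bound of the latter form is impossible with fewer than $\operatorname{rank}\bar\Xi$ sensors when $A=0$, since it is then equivalent to $\Xi_{\mathcal S}\succeq\mu\bar\Xi$. Second, the examples with $m=k$ involve time scales that are exponential in $\sqrt d$. The second term in (6) shows that this is unavoidable.

## V. Conclusion

We determined, up to constants, the worst-case number of sensors needed to keep the steady-state Kalman error covariance below a fixed multiple of its reference value. The static answer $D$ must be multiplied by $\min\{\sqrt{d/D},\,1+\log\tau\}$, and independent sampling costs a further logarithm.

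We did not determine the optimal constants or the optimal dependence on $K$ as $K\to1$. The exact order of the random sample complexity under a bound on $\mathcal I$, rather than on $D$, also remains open.

## References

[1] C. I. Calle and S. D. Bopardikar, "Matrix concentration inequalities for sensor selection," arXiv:2403.06032, 2024.

[2] C. I. Calle and S. D. Bopardikar, "Probabilistic performance bounds for randomized sensor selection in Kalman filtering," arXiv:2103.11182, 2021.

[3] C. I. Calle and S. D. Bopardikar, "A concentration-based approach for optimizing the estimation performance in stochastic sensor selection," arXiv:2303.07903, 2023.

[4] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, 2002.

[5] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[6] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, 2021.

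[7] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *NeurIPS*, 2015.

[8] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

[9] R. Camilleri, J. Katz-Samuels, and K. Jamieson, "High-dimensional experimental design and kernel bandits," arXiv:2105.05806, 2021.

[10] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606, 2018.

[11] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Sensor placement for optimal Kalman filtering: Fundamental limits, submodularity, and algorithms," arXiv:1509.08146, 2015.

[12] L. Ye, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection for Kalman filtering," arXiv:1711.01920, 2017.

[13] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, 1984.

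[14] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, 1987.

[15] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, 2006.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[17] D. Hsu, S. M. Kakade, and T. Zhang, "Tail inequalities for sums of random matrices that depend on the intrinsic dimension," *Electron. Commun. Probab.*, 2012.

## Appendix

Lemmas 2–5 reduce the filtering problem to a static one, and Lemmas 6 and 7 prepare the lower bounds. The proofs of the three theorems follow them.

For a square-summable sequence $\mathbf x=(x_t)_{t\ge0}$ in $\mathbb C^d$, define the cost

$$\mathcal C_\Xi(\mathbf x):=\sum_{t\ge0}\Big(|x_t|^2_\Xi+|x_t-Ax_{t+1}|^2_{Q^{-1}}\Big).$$

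Here $x_t$ plays the role of the state $t$ steps in the past. The first lemma collects standard consequences of completing the square.

**Lemma 2.** *Let $\Xi$ be admissible and $P=P(\Xi)$. Define $\Sigma$ and $F$ from $P$ as in (2), and let $W:=P^{-1}+A^\top Q^{-1}A$. For all vectors $x,y$,*

$$|x|_\Xi^2+|x-Ay|^2_{Q^{-1}}=|x|^2_{P^{-1}}-|y|^2_{P^{-1}}+|y-Fx|_W^2. \tag{9}$$

*Furthermore:*

*(a) $P-FPF^\top\succeq W^{-1}\succ0$ and $P^{-1}-F^\top P^{-1}F\succeq\Xi$.*

*(b) $\mathcal C_\Xi(\mathbf x)=|x_0|^2_{P^{-1}}+\sum_{t\ge0}|x_{t+1}-Fx_t|_W^2$. The minimum cost for a given $x_0$ is $|x_0|^2_{P^{-1}}$, and $P(\mu\Xi)\preceq P/\mu$ for $0<\mu\le1$.*

*(c) For every admissible $\Xi'$, we have $P(\Xi')^{-1}\preceq P^{-1}+\sum_{t\ge0}F^{t\top}(\Xi'-\Xi)F^t$.*

*(d) For every instance, the equality in (3) holds and $0<D\le d$. If $A$ is stable, then $D\le2\mathcal I$.*

*Proof.* Direct multiplication gives $WF=A^\top Q^{-1}$ and $Q^{-1}=\Sigma^{-1}+F^\top WF$. Together with $\Sigma^{-1}=P^{-1}-\Xi$, these identities match the coefficients on the two sides of (9).

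For (a), the Woodbury identity and $\Sigma\succeq P$ give $W^{-1}=P-F\Sigma F^\top\preceq P-FPF^\top$. In particular, $F$ is stable. The second inequality follows from (9) with $y=Fx$.

For (b), sum (9) along the sequence. The minimum is attained at $x_t=F^tx_0$. The last claim follows from $\mathcal C_{\mu\Xi}\ge\mu\,\mathcal C_\Xi$.

For (c), put $E:=P(\Xi')^{-1}-P^{-1}$. Subtract (9) for $\Xi$ from (9) for $\Xi'$, both at $y=Fx$. This gives $E-F^\top EF\preceq\Xi'-\Xi$. Multiply by $F^{t\top}$ on the left and $F^t$ on the right, and sum over $t$.

For (d), take $\Xi=\bar\Xi$ and use coordinates in which $\bar P=I$. View (1), with $s\bar\Xi$ in place of $\Xi$, as an equation for $P^{-1}$. Its linearization at $s=1$ is $X\mapsto X-F^\top XF$, which is invertible. By the implicit function theorem, $P(s\bar\Xi)^{-1}$ has derivative $G:=\sum_{t\ge0}F^{t\top}\bar\Xi F^t$ at $s=1$. Thus $D=\operatorname{tr}G>0$, which is (3). Part (a) gives $G\preceq I$, so $D\le d$. If $A$ is stable, part (c) gives $P(0)^{-1}\preceq I-G$. Hence $2\mathcal I\ge-\log\det(I-G)\ge D$. ∎

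Next, we pass to the frequency domain. For a real matrix $F$ with $\|F\|<1$ and for $|z|=1$, write $R=(I-zF)^{-1}$ and define

$$H_F(z):=R+R^*-I=R\,(I-FF^\top)\,R^*\succ0. \tag{10}$$

The equality is checked by multiplying by $R^{-1}$ on the left and $(R^*)^{-1}$ on the right. When $P=I$, Lemma 2(a) gives $\|F\|<1$.

**Lemma 3.** *In the setting of Lemma 2, suppose that $P=I$. If $0\preceq M\preceq H_F(z)^{-1}$ for all $|z|=1$, then $\sum_{t\ge0}|x_t|_M^2\le\mathcal C_\Xi(\mathbf x)$ for every square-summable $\mathbf x$.*

*Proof.* Let $V:=I-FF^\top$. Then $V^{-1}\preceq W$ and $\sum_{t\ge0}F^tVF^{t\top}=I$.

Extend the sequence to negative indices by $x_{-t}:=F^{t\top}x_0$. For $t\ge0$, we have $x_{-t}-Fx_{-t-1}=VF^{t\top}x_0$. The squared $V^{-1}$-norms of these vectors sum to $|x_0|^2$. Lemma 2(b) and Parseval's identity therefore give

$$\mathcal C_\Xi(\mathbf x)\ge\sum_{t\in\mathbb Z}|x_{t+1}-Fx_t|^2_{V^{-1}}=\int_{|z|=1}|(I-zF)\hat x(z)|^2_{V^{-1}}\,\frac{|\mathrm dz|}{2\pi},$$

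where $\hat x(z):=\sum_{t\in\mathbb Z}x_tz^t$. By (10), the integrand equals $\hat x^*H_F^{-1}\hat x$, which is at least $|\hat x|_M^2$. Apply Parseval's identity again, and discard the terms with $t<0$. ∎

The next lemma bounds the kernel at all frequencies by a single matrix. The splitting of $F^t$ into two halves in its proof is the device behind the classical bounds on system gains by sums of Hankel singular values [13], [14].

**Lemma 4.** *For an instance with $\bar P=I$, there is a real matrix $N\succ0$ such that $\operatorname{tr}(N\bar\Xi)=\nu$ and $H_F(z)\preceq N$ for all $|z|=1$.*

*Proof.* We construct one majorant for each term in (6). The one with the smaller value of $\operatorname{tr}(N\bar\Xi)$ can then be scaled up so that this value equals $\nu$.

*First majorant.* Let $X:=\sum_{j\ge0}F^jF^{j\top}$ and $Y:=\sum_{j\ge0}F^{j\top}F^j$. Since $\|F\|<1$, we have $|y^*F^ty|\le|F^{j\top}y|\,|F^jy|$ for $t\in\{2j,2j+1\}$. Hence, for every $\lambda>0$,

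$$y^*H_F(z)y\le2\sum_{t\ge0}|y^*F^ty|\le4\sum_{j\ge0}|F^{j\top}y|\,|F^jy|\le y^*\big(2\lambda X+2\lambda^{-1}Y\big)y.$$

By (3), $\operatorname{tr}(X\bar\Xi)=D$. We claim that $\operatorname{tr}(Y\bar\Xi)\le d$. Start from

$$R^{-1}+(R^*)^{-1}=(I-F^\top F)+(R^*)^{-1}R^{-1}.$$

Multiply by $R$ on the left and $R^*$ on the right, and use $\bar\Xi\preceq I-F^\top F$ from Lemma 2(a). With $E:=R(R^*)^{-1}$, we obtain

$$R\,\bar\Xi\,R^*\preceq R+R^*-EE^*.$$

Since $|\det E|=1$, the arithmetic–geometric mean inequality gives $\operatorname{tr}(EE^*)\ge d$. Now take traces and average over the unit circle. The left side averages to $\operatorname{tr}(Y\bar\Xi)$, and $\operatorname{tr}(R+R^*)$ averages to $2d$. This proves the claim.

With $\lambda=\sqrt{d/D}$, the majorant $N_1:=2\lambda X+2\lambda^{-1}Y$ has $\operatorname{tr}(N_1\bar\Xi)\le4\sqrt{dD}$.

*Second majorant.* Define weights $\omega_t:=t+1$ for $0\le t<\tau$, and $\omega_t:=\tau2^{\lfloor t/\tau\rfloor}$ for $t\ge\tau$. Then $\sum_t\omega_t^{-1}\le2+\log\tau$. With $V=I-FF^\top$, equation (10) and the Cauchy–Schwarz inequality give

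$$y^*H_F(z)y\le\Big(\sum_{t\ge0}|V^{1/2}F^{t\top}y|\Big)^2\le y^*N_2\,y,\qquad N_2:=(2+\log\tau)\sum_{t\ge0}\omega_tF^tVF^{t\top}.$$

The series converges because $\|F^t\|^2\le4^{-\lfloor t/\tau\rfloor}$.

The numbers $e_t:=\operatorname{tr}(\bar\Xi F^tF^{t\top})$ are non-increasing, sum to $D$, and satisfy $e_{t+\tau}\le e_t/4$. In particular, $\tau e_\tau\le D$. Summation by parts yields

$$\frac{\operatorname{tr}(N_2\bar\Xi)}{2+\log\tau}=\sum_{t\ge0}\omega_t(e_t-e_{t+1})=\sum_{t<\tau}e_t+\tau\sum_{j\ge1}2^{j-1}e_{j\tau}\le D+2\tau e_\tau\le3D.\qquad∎$$

We can now state the reduction.

**Lemma 5.** *For every instance there is a matrix $N\succ0$ with $\operatorname{tr}(N\bar\Xi)=\nu$ and the following property. If $\epsilon\in(0,1)$ and $\Xi\succeq0$ satisfy*

$$\Xi\succeq(1-\epsilon)\,\bar\Xi-\epsilon(1-\epsilon)\,N^{-1}, \tag{11}$$

*then $\Xi$ is admissible and $P(\Xi)\preceq(1-\epsilon)^{-2}\bar P$.*

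*Proof.* The statement is invariant under changes of coordinates, with $N$ transforming like a covariance. We may therefore assume that $\bar P=I$ and take $N$ from Lemma 4. By (11), Lemma 3 with $M=N^{-1}$, and Lemma 2(b),

$$\mathcal C_\Xi(\mathbf x)\ge(1-\epsilon)\,\mathcal C_{\bar\Xi}(\mathbf x)-\epsilon(1-\epsilon)\sum_{t\ge0}|x_t|^2_{N^{-1}}\ge(1-\epsilon)^2\,\mathcal C_{\bar\Xi}(\mathbf x)\ge(1-\epsilon)^2|x_0|^2. \tag{12}$$

Suppose that $\Xi$ is not admissible. Then $Av=\lambda v$ and $\Xi v=0$ for some $v\ne0$ and $|\lambda|\ge1$. For $0<r<1$, the sequence $x_t=(r/\lambda)^tv$ has cost at most $\frac{1-r}{1+r}|v|^2_{Q^{-1}}$. Letting $r\to1$ contradicts (12).

Thus $\Xi$ is admissible. Minimizing the left side of (12) for fixed $x_0$ gives $P(\Xi)^{-1}\succeq(1-\epsilon)^2I$. ∎

Next, we construct the multi-scale process used in both lower bounds. The proof of part (c) follows the triangularization argument of [15].

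**Lemma 6.** *For every $k\ge1$, there are $B\in\mathbb R^{k\times k}$ with $\|B\|<1$ and $h\in\mathbb R^k$ such that:*

*(a) $\sum_{t\ge0}|B^{t\top}h|^2\le4/k$;*

*(b) $h^\top H_B(z)h\le h^\top H_B(1)h=1$ for $|z|=1$;*

*(c) $\|(I-zB)^{-1}\|_{\rm HS}\le2^{k+2}$ for $|z|\le1$.*

*Proof.* For $j\in[k]$, let $b_j:=2^{-j}$ and $a_j:=1-b_j$. Let $\Lambda:=\operatorname{diag}(a_1,\dots,a_k)$, and let $\mathbf 1$ be the all-ones vector. Define

$$\Gamma:=\sum_{t\ge0}\Lambda^t(\mathbf 1\mathbf 1^\top+I)\Lambda^t,\qquad B:=\Gamma^{-1/2}\Lambda\Gamma^{1/2},\qquad h:=\frac{\Gamma^{1/2}b}{\sqrt{k^2+k}}.$$

Thus $\Gamma_{ij}=(1+I_{ij})/(1-a_ia_j)$. Since $\Lambda\Gamma\Lambda\prec\Gamma$, we have $\|B\|<1$.

For (a), use $1-a_ia_j\ge\max\{b_i,b_j\}$ to obtain

$$(k^2+k)\sum_{t\ge0}|B^{t\top}h|^2=\sum_{i,j}\frac{(1+I_{ij})\,b_ib_j}{(1-a_ia_j)^2}\le k+\sum_{i,j}2^{-|i-j|}\le4k.$$

For (b), the Fourier coefficients $h^\top B^th=b^\top\Lambda^t\Gamma b/(k^2+k)$ are non-negative, so the maximum is at $z=1$. Since $b^\top(I-\Lambda)^{-1}=\mathbf 1^\top$ and $b_i+b_j-b_ib_j=1-a_ia_j$,

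$$(k^2+k)\,h^\top H_B(1)h=2\,\mathbf 1^\top\Gamma b-b^\top\Gamma b=\sum_{i,j}\Gamma_{ij}(1-a_ia_j)=k^2+k.$$

For (c), put $R=(I-zB)^{-1}$ in upper triangular form by a unitary change of basis. The moduli of its diagonal entries sum to at most $\sum_j2^j\le2^{k+1}$. Its strictly upper part agrees with that of $R+R^*$. The latter matrix is positive semi-definite because $\|zB\|<1$. Hence the strictly upper part has Frobenius norm at most $\operatorname{tr}(R+R^*)/\sqrt2\le\sqrt2\cdot2^{k+1}$. It follows that $\|R\|_{\rm HS}\le\sqrt3\cdot2^{k+1}\le2^{k+2}$. ∎

The last lemma is the standard second-moment estimate for coupon collecting.

**Lemma 7.** *Let $m\ge2$, $0<\delta<1/2$, and $1\le\gamma\le(m-1)\log\frac m{2\delta}$. Then $\gamma$ independent draws from any distribution $q$ on $[m]$ miss some element with probability greater than $\delta$.*

*Proof.* Let $U$ be the number of missed elements. By convexity,

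$$u:=\mathbb E[U]=\sum_i(1-q_i)^\gamma\ge m(1-1/m)^\gamma\ge me^{-\gamma/(m-1)}\ge2\delta.$$

Since $1-q_i-q_j\le(1-q_i)(1-q_j)$, we have $\mathbb E[U^2]\le u+u^2$. Therefore $\mathbb P[U>0]\ge u/(1+u)>\delta$. ∎

### Proof of Theorem 1

We build one block of dimension $k$ with one sensor, and then take $m$ independent copies.

*The block.* Take $B$ and $h$ from Lemma 6, and let $c:=\sqrt5\,h$. Then $|c|^2\le20/k\le1/2$. Define $\phi(z):=\sum_{t\ge1}z^t\,c^\top B^tc$. On the unit circle, $|c|^2+2\operatorname{Re}\phi(z)=c^\top H_B(z)c\ge0$. The minimum principle for harmonic functions and Lemma 6(b) give

$$\operatorname{Re}\phi(z)\ge-\tfrac14\quad(|z|\le1),\qquad \phi(1)=\tfrac12(5-|c|^2)\ge\tfrac94. \tag{13}$$

Let $\Sigma:=(I-cc^\top)^{-1}$. Then $\Sigma^{1/2}=I+\kappa_+cc^\top$ with $\kappa_+\ge1/2$, and $\Sigma^{-1/2}=I-\kappa_-cc^\top$ with $0<\kappa_-\le1$. For $r\in(0,1]$, set

$$A_r:=r\,\Sigma^{1/2}B^\top,\qquad Q_r:=\Sigma^{1/2}(I-r^2B^\top B)\,\Sigma^{1/2}\succeq Q_1\succ0.$$

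Since $A_rA_r^\top+Q_r=\Sigma$, the matrix $P=I$ solves (1) with $\Xi=cc^\top$. The corresponding smoother gain is $F=rB(I-\kappa_-cc^\top)$.

*Removing the sensor.* The matrix determinant lemma gives

$$\det(I-zA_1^\top)=\det(I-zB)\,\big(1-\kappa_+\phi(z)\big).$$

The last factor equals one at $z=0$ and is negative at $z=1$ by (13). It therefore vanishes somewhere in $(0,1)$. Hence $A_1$ has spectral radius $1/r_0$ for some $r_0\in(0,1)$, and $A_r$ is stable for $r<r_0$.

Let $v$ be a unit eigenvector of $A_1^\top$ whose eigenvalue has modulus $1/r_0$. Without the sensor, the covariance of the block is $P(0)=\sum_{t\ge0}A_r^tQ_rA_r^{t\top}$, and

$$v^*P(0)v=\frac{v^*Q_rv}{1-r^2/r_0^2}\ge\frac{v^*Q_1v}{1-r^2/r_0^2}.$$

Fix $r<r_0$ so close to $r_0$ that the right side exceeds $K$.

*Effective dimension.* For $|z|=1$, put $R:=(I-zrB)^{-1}$. The Sherman–Morrison formula gives

$$(I-zF)^{-1}=R-\frac{\kappa_-zr\,RBcc^\top R}{1+\kappa_-\phi(rz)},\qquad c^\top(I-zF)^{-1}=\frac{c^\top R}{1+\kappa_-\phi(rz)}. \tag{14}$$

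By (13), the denominator has modulus at least $3/4$. Parseval's identity and Lemma 6(a) bound the effective dimension of the block:

$$\sum_{t\ge0}|F^{t\top}c|^2\le\frac{16}9\sum_{t\ge0}|B^{t\top}c|^2\le\frac{320}{9k}<\frac{36}k.$$

*Memory.* By (14) and Lemma 6(c),

$$\|(I-zF)^{-1}\|_{\rm HS}\le2^{k+2}+\tfrac23\,4^{k+2}\le4^{k+2}.$$

Since $\|F^t\|>1/2$ for $0\le t<\tau$, Parseval's identity gives $\tau/4\le\sum_{t\ge0}\|F^t\|_{\rm HS}^2\le16^{k+2}$. Thus $\tau\le2^{4k+10}\le e^{3k}$ for $k\ge40$.

*Conclusion.* Let $A$ and $Q$ be block diagonal with $m$ copies of $A_r$ and $Q_r$. Let $c_i$ equal $c$ in block $i$ and zero elsewhere. Then $\bar\Xi=\sum_ic_ic_i^\top$, and (1) decouples across the blocks for $\bar\Xi$ and for every $\Xi_{\mathcal S}$. Hence $\bar P=I$, the effective dimensions add, and the memory is that of one block.

If candidate $i$ is omitted, then block $i$ of $P_{\mathcal S}$ is the matrix $P(0)$ above. This proves (a), and (b) follows from Lemma 7. ∎

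### Proof of Theorem 2

Here every sensor observes one common slow state, corrupted by its own copy of the multi-scale process.

*The system.* Take $B$ and $h$ from Lemma 6. Let $Q_0:=I-B^\top B$ and $v:=H_B(1)h$, so that $h^\top v=1$. By (10),

$$H_B(1)=H_{B^\top}(1)=(I-B^\top)^{-1}Q_0(I-B)^{-1}.$$

Consequently, $|(I-B^\top)v|^2_{Q_0^{-1}}=v^\top H_B(1)^{-1}v=1$. By continuity, we can choose $a\in(0,1)$ with

$$|(I-aB^\top)v|^2_{Q_0^{-1}}\le2. \tag{15}$$

Put $\beta:=1-a^2$ and $s:=\sqrt{8K^2\beta/m}$. Define

$$A:=\operatorname{diag}(a,B^\top,\dots,B^\top),\qquad Q:=I-AA^\top\succ0,$$

with $m$ copies of $B^\top$. Let $c_i$ have $s$ in the first coordinate, $h$ in the $i$-th block of size $k$, and zeros elsewhere.

*Information.* We have $P(0)=I$, and the smoother gain at $\Xi=0$ is $A^\top$. For any $p$, Lemma 2(c) gives $\bar P^{-1}\preceq I+\sum_{t\ge0}A^t\bar\Xi A^{t\top}$, where $\bar\Xi=m\sum_ip_ic_ic_i^\top$. Using $\log\det(I+X)\le\operatorname{tr}X$ and Lemma 6(a),

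$$2\mathcal I\le m\sum_ip_i\sum_{t\ge0}|A^tc_i|^2\le m\Big(\frac{s^2}\beta+\frac4k\Big)=8K^2+\frac{4m}k.$$

This proves (a).

*The reference filter.* Let $p$ be uniform. Write a square-summable real sequence as $x_t=(\theta_t,\xi_{1,t},\dots,\xi_{m,t})$. By Lemma 6(b), $hh^\top\preceq H_B(z)^{-1}$. Apply Lemma 3 to the system $(B^\top,Q_0)$ with $\Xi=0$, whose covariance is $I$ and whose smoother gain is $B$. This gives

$$\sum_{t\ge0}|\xi_{i,t}-B^\top\xi_{i,t+1}|^2_{Q_0^{-1}}\ge\sum_{t\ge0}(h^\top\xi_{i,t})^2.$$

Since $(s\theta+u)^2+u^2\ge s^2\theta^2/2$ for all real $u$, we obtain

$$\mathcal C_{\bar\Xi}(\mathbf x)\ge\sum_{t\ge0}\Big(4K^2\beta\,\theta_t^2+\frac{(\theta_t-a\theta_{t+1})^2}\beta\Big).$$

The right side is the cost of a scalar system. By Lemma 2(b), it is at least $J\theta_0^2$, where $J>0$ solves $J=4K^2\beta+(a^2/J+\beta)^{-1}$. This equation can be rewritten as

$$J(J-1)=4K^2\big(1+\beta(J-1)\big).$$

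Its right side is positive, so $J>1$, and then $J^2>4K^2$. Thus $|x_0|^2_{\bar P^{-1}}\ge J\theta_0^2$ for all $x_0$, which gives $[\bar P]_{11}\le1/J<1/(2K)$.

*A small selection.* Suppose that $\mathcal S$ contains $\ell\le m/(16K^2)$ distinct candidates. Let $x$ have first coordinate $1$, the vector $-sv$ in each selected block, and zeros elsewhere. Then $c_i^\top x=0$ for every selected $i$, so $|x|^2_{\Xi_{\mathcal S}}=0$. Apply (9) with $\Xi=\Xi_{\mathcal S}$ and $y=ax$, and use (15):

$$\beta\,|x|^2_{P_{\mathcal S}^{-1}}\le|x-aAx|^2_{Q^{-1}}\le\beta+2\ell s^2\le2\beta.$$

Since the first coordinate of $x$ is $1$, the Cauchy–Schwarz inequality gives $[P_{\mathcal S}]_{11}\ge1/|x|^2_{P_{\mathcal S}^{-1}}\ge1/2>K[\bar P]_{11}$. ∎

### Proof of Theorem 3

By Lemma 5, it suffices to show that $\Xi_{\mathcal S}$ satisfies (11).

*Part (a).* We use the lower barrier argument of [5] with unit weights. Put

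$$a:=\frac{1-\epsilon}\gamma,\qquad \varphi:=\frac{\gamma\epsilon}{1-\epsilon},\qquad \Phi(M):=\operatorname{tr}(\bar\Xi M^{-1}).$$

Then $1/a=\gamma+\varphi$ and $a\varphi=\epsilon<1$. Since $\nu=\gamma\epsilon^2$, the matrix $M_0:=\epsilon(1-\epsilon)N^{-1}$ has $\Phi(M_0)=\varphi$.

Suppose that $M\succ0$ and $\Phi(M)\le\varphi$. We claim that $M':=M-a\bar\Xi$ is positive definite, and that $\Phi(M'+\mathcal Z_i)\le\Phi(M)$ for some $i$.

Let $\mu_j\ge0$ be the eigenvalues of $\bar\Xi M^{-1}$. As $a\mu_j\le a\varphi<1$, we have $M'\succ0$. The eigenvalues of $\bar\Xi M'^{-1}$ are $\mu_j'=\mu_j/(1-a\mu_j)=\mu_j+a\mu_j\mu_j'$. Put

$$\Delta:=\Phi(M')-\Phi(M)=a\sum_j\mu_j\mu_j'.$$

The Cauchy–Schwarz inequality and $a\sum_j\mu_j\le1$ give $\Delta^2\le a\sum_j\mu_j\mu_j'^2$. Therefore

$$\sum_j\mu_j'^2=\frac\Delta a+a\sum_j\mu_j\mu_j'^2\ge\Delta(\gamma+\varphi+\Delta)\ge\Delta\big(\gamma+\Phi(M')\big). \tag{16}$$

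By the Sherman–Morrison formula,

$$\Phi(M')-\Phi(M'+\mathcal Z_i)=\frac{\operatorname{tr}(\mathcal Z_iM'^{-1}\bar\Xi M'^{-1})}{1+\operatorname{tr}(\mathcal Z_iM'^{-1})}.$$

With weights $\gamma p_i$, the numerators sum to $\sum_j\mu_j'^2$ and the denominators sum to $\gamma+\Phi(M')$. By (16), some ratio is at least $\Delta$. This proves the claim.

Applying the claim $\gamma$ times, starting from $M_0$, produces a selection with $M_0-(1-\epsilon)\bar\Xi+\Xi_{\mathcal S}\succ0$. This implies (11).

*Part (b).* We use the following consequence of Lieb's concavity theorem [16, Corollary 3.3]. For a fixed symmetric matrix $X_0$ and a random symmetric matrix $X_1$,

$$\mathbb E\operatorname{tr}\exp(X_0+X_1)\le\operatorname{tr}\exp\big(X_0+\log\mathbb E\,e^{X_1}\big). \tag{17}$$

Let $Y_i:=N^{1/2}\mathcal Z_iN^{1/2}$, $\ell_i:=\operatorname{tr}Y_i$, and $\bar Y:=N^{1/2}\bar\Xi N^{1/2}$. Put

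$$L:=\log(1+\gamma/\delta),\qquad \theta:=\frac{\gamma\epsilon}{\nu(1-\epsilon)}.$$

The weights (8) sum to one because $\operatorname{tr}\bar Y=\nu$. They can be written as $q_i=(1-\epsilon)p_i(1+\theta\ell_i)$.

Since $Y_i$ has rank at most one, $e^{-\theta Y_i}\preceq(I+\theta Y_i)^{-1}=I-\theta Y_i/(1+\theta\ell_i)$. Hence

$$\log\sum_iq_ie^{-\theta Y_i}\preceq\sum_iq_ie^{-\theta Y_i}-I\preceq-\frac{\theta(1-\epsilon)}\gamma\,\bar Y.$$

Define $X:=\theta\big((1-\epsilon)\bar Y-\sum_{j\in[\gamma]}Y_{\mathcal S_j}\big)$. Apply (17) to each of the $\gamma$ independent draws in turn. Monotonicity of the trace exponential then gives $\mathbb E\operatorname{tr}e^X\le d$.

We remove the factor $d$ by centering the trace, in the spirit of [17]. The matrix $X$ is a positive semi-definite matrix minus one of rank at most $\gamma$, so it has at most $\gamma$ negative eigenvalues. The random variable $\operatorname{tr}e^X-d+\gamma$ is therefore non-negative. Its mean is at most $\gamma$, and it is at least $e^L-1=\gamma/\delta$ whenever $\bar\lambda(X)\ge L$.

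By Markov's inequality, $X\preceq LI$ with probability at least $1-\delta$. Since $L/\theta=\epsilon(1-\epsilon)$, multiplying this inequality on both sides by $N^{-1/2}$ and dividing by $\theta$ gives (11). ∎
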